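Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# The Worst-Case Cost of Finding Bilinear Envelope Facets by Dominance Tests

**Abstract.** The convex envelope of a generic bilinear function on the $n$-cube has at most $n!$ facets, which lie among $2^{\Theta(n^2)}$ candidate simplices. Misener, Smadbeck and Floudas shorten the candidate list with a fixed catalogue of dominance tests. This paper determines, up to constant factors in the exponent, how far a deterministic method that sees only the outcomes of such tests can go in the worst case. The published catalogue still leaves $2^{\Theta(n^2)}$ candidates. For $2\le k\le n$, the best catalogue of $2^{kn}$ tests leaves $2^{\Theta(n^2\log k/k)}$. The least total of tests and candidates is therefore $2^{\Theta(n^{3/2}\sqrt{\log n})}$. If tests are chosen adaptively in a fixed number $r$ of rounds, the optimal exponent is $\Theta(n^{1+1/(r+1)}(\log n)^{r/(r+1)})$. A total of $(n!)^{O(1)}$ requires $\Omega(\log n/\log\log n)$ rounds, and $O(\log n)$ rounds suffice. The bounds are asymptotic, allow arbitrary real coefficients, and do not apply to methods that compute with the coefficient values.

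**Keywords:** convex envelopes, edge-concave functions, triangulations of the cube, lower bounds, global optimisation

**AMS Subject Classification:** 90C26, 90C20, 52B55, 68Q17

## 1. Introduction and Problem Definition

The convex envelope of an edge-concave function on a box is determined by the function values at the vertices [18]. The solver GloMIQO 2 derives cutting planes from this envelope by enumerating simplices on the vertices, fitting a hyperplane to each, and checking its validity [14, Section 4.4]. Most of the savings over plain enumeration come from dominance tests, which compare a diagonal with another diagonal or with a corner slice.

Misener et al. [14] point out that these two kinds of test are incomplete from dimension four onwards. They also note that knowing every dominance relation would reduce the number of fitted hyperplanes to $n!$. Additional tests have a cost of their own, so we ask: (i) How many candidates must remain after a given number of tests? and (ii) Can the tests and the remaining candidates together be brought near $n!$?

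Let $X=\{0,1\}^n$, and let $\mathcal P$ be the space of functions on $X$ given by polynomials of degree at most two. Each member of $\mathcal P$ is a bilinear function
$$
\sum_{a<b}Q_{a,b}\,x_ax_b
$$
plus an affine function. Affine terms affect none of the notions below, so we work throughout in $\mathcal P$. Logarithms have base 2, and $[m]=\{1,\dots,m\}$.

**Definition 1.1:** A *test* is a nonzero affine dependency of $X$, that is, a vector $\gamma\in\mathbb R^X\setminus\{0\}$ such that
$$
\gamma(f)=\sum_{v\in X}\gamma_vf(v)
$$
vanishes for all affine $f$. Its *outcome* on $f$ is the sign of $\gamma(f)$. Its two sides are $P(\gamma)=\{v:\gamma_v>0\}$ and $N(\gamma)=\{v:\gamma_v<0\}$, and its *order* is the size of the smaller side. A *circuit* is a test with minimal support. Two tests are *equivalent* if their restrictions to $\mathcal P$ are nonzero multiples of each other.

Multilinear monomials are linearly independent on $X$. Hence the sign of any nonzero linear form in the coefficients $Q_{a,b}$ is the outcome of a test.

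**Definition 1.2:** A *candidate* is a set $\xi$ of $n+1$ affinely independent vertices. It is a *facet* of $f$ if the affine interpolant of $f$ on $\xi$ lies strictly below $f$ on $X\setminus\xi$. The function $f$ is *generic* if $\gamma(f)\ne0$ for every circuit $\gamma$.

For generic $f$, these sets correspond exactly to the facets of the convex envelope.

**Definition 1.3:** An *$r$-round filter* is a deterministic procedure that, in each of $r$ rounds, selects finitely many tests and receives their outcomes. It then returns a list of candidates. Its choices depend only on the outcomes already received. For every generic $f\in\mathcal P$, the list must contain every facet of $f$. The *cost* of the filter is the worst-case sum of the number of tests and the length of the list.

The dominance step of [14] is a one-round filter whose tests have order two. Definition 1.3 places no limit on the inferences a filter may draw from its outcomes.

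**Theorem 1.4:** *Fix $r\ge1$. For integers $2\le k\le n$, let $\Lambda_r(n,k)$ be the least worst-case list length of an $r$-round filter using at most $2^{kn}$ tests per round. Then*
$$
\log\Lambda_r(n,k)=\Theta\!\left(n^2\Big(\frac{\log k}{k}\Big)^{r}+n\log n\right), \tag{1}
$$
*with constants depending only on $r$. The upper bound uses only circuits. The lower bound remains valid if tests of order at most $k$ are free and equivalent tests are counted once.*

Section 2 reviews related work. Section 3 constructs the filters for the upper bound, and Sections 4 and 5 prove the lower bound. Section 6 completes the proof of Theorem 1.4 and answers question (ii). Section 7 concludes.

## 2. Literature Review

Meyer and Floudas [13] characterised the triangulation underlying an edge-concave envelope through minimal affine dependencies and gave an algorithm in dimension three. Misener et al. [14] extended the algorithm to higher dimensions. They also showed that, for quadratics, corresponding tests on parallel faces are equivalent [14, Theorem 4.4.2.3]. These two papers are the closest earlier work. We know of no previous lower bound for their approach beyond the number of facets. Our analysis differs from [14] in three respects:

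- It covers every catalogue of tests, including non-minimal dependencies.
- It charges for the tests as well as for the remaining candidates.
- It allows later tests to depend on earlier outcomes.

Envelope facets can also be found by linear programming [2] or, for special classes of functions, by explicit formulae [19]. Reverse search lists the facets of a simplicial polytope in time polynomial in the input and output sizes [1]. These methods are not bounded-round filters.

Several geometric results are related. Dutour Sikirić and Kummer [7] study quadratic forms whose Delaunay subdivisions have the same edges, which is a lattice analogue of comparing diagonals. Maksimenko [12] constructs highly neighbourly faces of the Boolean quadric polytope with superpolynomially many vertices. Castillo and Ferroni [4] obtain 0/1-polytopes with almost factorially many facets. None of these works counts the simplices compatible with a set of test outcomes.

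Sign queries are very powerful when adaptivity is unrestricted [5, 10]. Cohen-Addad et al. [5] also show that weighted minimum cut needs exponentially many non-adaptive comparisons. Trade-offs between rounds and comparisons are classical for sorting [9].

Our proofs borrow several ideas. Keeping one vertex set per vector sum is the standard-monomial principle for toric ideals [17]. The lower bound uses the Cayley embedding [6], unique-neighbour expansion and the resulting sparse codes [16], and Behrend's restriction to a sphere [3]. The logarithmic gain in Proposition 4.4 is inspired by Lindström's detecting matrices [11]. We obtain it from disjoint recovery sets, as in codes for private information retrieval [8].

## 3. Dominance Tests as a Filter

**Lemma 3.1:**

*(a) If $\gamma(f)>0$, then no facet of $f$ contains $P(\gamma)$.*

*(b) Every circuit is nonzero on some monomial $x_ax_b$. Hence generic functions are dense in $\mathcal P$.*

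*(c) Some generic $f\in\mathcal P$ has at least $n!$ facets.*

**Proof:** (a) This is the dominance rule of [13]. If a facet with interpolant $h$ contains $P(\gamma)$, then $\gamma(f)=\gamma(f-h)\le0$.

(b) Take distinct $u,v$ in the support of a circuit $\gamma$. Deleting $u$ leaves an affinely independent set, so some affine $h_1$ equals 1 at $v$ and 0 on the support outside $\{u,v\}$. Take an affine $h_2$ with $h_2(u)=0$ and $h_2(v)=1$. Then $\gamma(h_1h_2)=\gamma_v\ne0$.

(c) For a permutation $\pi$, the inequality
$$
-\sum_{a<b}x_ax_b\ \ge\ -\sum_{a}(a-1)x_{\pi(a)}
$$
holds on $X$, with equality exactly when $x_{\pi(1)}\ge\dots\ge x_{\pi(n)}$. This gives the $n!$ staircase facets, which persist under a small generic perturbation. $\square$

**Illustration 3.2:** The function
$$
F=(1-x_1-x_2)(1-x_3-x_4)+x_1x_3+x_2x_4+2x_1x_2+2x_3x_4
$$
is nonnegative on $\{0,1\}^4$ and has six zeros. Up to scaling, their only affine dependency is
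$$
0010+1001+0100=0001+1000+0110. \tag{2}
$$
Let $f$ be generic and sufficiently close to $F$. Suppose a circuit has $\gamma(f)>0$ and $P(\gamma)$ among these zeros. Then $\gamma(F)\ge0$, so $N(\gamma)$ also lies among the zeros, and $\gamma$ is the order-three circuit (2).

Applying Lemma 3.1(a) to all circuits of order two therefore eliminates none of the six candidates formed from the zeros. Three of them contain the dominated side of (2) and are not facets.

The next theorem uses larger circuits.

**Theorem 3.3:** *Let $b_1,\dots,b_r$ be positive integers, $\kappa_0=1$, and $\kappa_j=b_1\cdots b_j$. There is an $r$-round filter that tests at most $(\kappa_{j-1}+1)^{2(n+1)b_j}$ circuits in round $j$ and returns at most*
$$
(\kappa_r+1)^{(n+1)\lceil (n+1)/\kappa_r\rceil}
$$
*candidates.*

**Proof:** Define the *signature* of $S\subseteq X$ as $(|S|,\sum_{v\in S}v)$. After round $j$ we hold a family $\mathcal F_j$ of sets of size at most $\kappa_j$ with two properties:

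- Its members have distinct signatures, so $|\mathcal F_j|\le(\kappa_j+1)^{n+1}$.
- It contains every subset of a facet that has size at most $\kappa_j$.

The family $\mathcal F_0$ consists of the empty set and the singletons.

In round $j$, form all unions of $b_j$ members of $\mathcal F_{j-1}$. These include all subsets of facets of size at most $\kappa_j$. If two distinct unions $S,S'$ have the same signature, then $\mathbf 1_S-\mathbf 1_{S'}$ is an affine dependency. Every dependency is a sum of circuits that agree with it in sign [15], so some circuit has $P(\gamma)\subseteq S$ and $N(\gamma)\subseteq S'$.

Test one such circuit for each pair. Discard $S$ if the outcome is positive and $S'$ if it is negative; genericity excludes zero. At most one set of each signature remains. By Lemma 3.1(a), no subset of a facet is discarded. The remaining sets form $\mathcal F_j$, and at most $|\mathcal F_{j-1}|^{2b_j}$ tests were made.

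Finally, return all candidates that are unions of $\lceil(n+1)/\kappa_r\rceil$ members of $\mathcal F_r$. $\square$

## 4. Large Cells with Independent Directions

In Illustration 3.2, small tests cannot tell how the zero set of a nonnegative quadratic is triangulated. This section prepares much larger zero sets with a similar property. Write $\operatorname{dir}B$ for the linear span of $B-B$.

### 4.1. Cells of a Quadratic

**Definition 4.1:** Let $g$ be a polynomial of degree at most two in $d$ variables. A nonempty set $B\subseteq\{0,1\}^d$ is a *$g$-cell* if, for some affine $h$, the function $g+h$ is nonnegative on $\{0,1\}^d$ with zero set $B$.

**Lemma 4.2:**

*(a) The minimisers of $g$ among the vertices of a cube face form a $g$-cell. Every single vertex, and the endpoint pair of every cube edge, is a $g$-cell.*

*(b) If $B$ is a $g$-cell, so is the vertex set of every nonempty face of $\operatorname{conv}B$.*

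*(c) If $B_1,\dots,B_L$ are $g$-cells, then*
$$
\{(0,0)\}\cup\bigcup_{i=1}^L B_i\times\{e_i\}
$$
*is the zero set of a nonnegative polynomial of degree at most two on $\{0,1\}^{d+L}$.*

**Proof:** (a) Subtract the minimum on the face. Then add a large multiple of the affine function that counts the violated coordinate equations of the face. For an edge, first add an affine function that equalises its two values.

(b) Add to $g+h$ a small positive multiple of an affine function that is nonnegative on $B$ and vanishes there exactly on the face.

(c) Let $h_i$ certify $B_i$, and let $h_0$ certify $\{0\}$. Consider
$$
g(x)+h_0(x)+\sum_iy_i\big(h_i(x)-h_0(x)\big)+M\sum_{i<i'}y_iy_{i'}.
$$
This equals $g+h_0$ at $y=0$ and $g+h_i$ at $y=e_i$. For large $M$ it is positive at every other $y$. $\square$

### 4.2. Words with Few Shared Positions

The following is a standard expansion estimate. We include the proof to fix the constants.

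**Lemma 4.3:** *Let $0<\theta<1$, and let $m,q,L$ be positive integers with $\theta m\ge2$ and $120L\le\theta q\,2^{\theta m}$. There are words $u_1,\dots,u_L\in[q]^m$ with the following property. Every nonempty $I\subseteq[L]$ with $|I|\le\theta q/22$ contains an index $i$ for which at most $\theta m$ positions $j$ satisfy $u_{ij}\in\{u_{i'j}:i'\in I\setminus\{i\}\}$.*

**Proof:** Choose all letters independently and uniformly. Let $|I|=s$ and $\mu=2es/(\theta q)\le1/4$.

If $I$ fails, more than $\theta ms$ of its letters are shared. At least $t=\lceil\theta ms/2\rceil$ of them then repeat an earlier letter in the same position. This has probability at most
$$
\binom{ms}{t}(s/q)^t\le\mu^t\le\mu^{\theta ms/2}.
$$
There are at most $(eL/s)^s$ sets of size $s$, and
$$
\frac{eL}{s}\,\mu^{\theta m/2}=\frac{2e^2L}{\theta q}\,\mu^{\theta m/2-1}\le\frac{8e^2L}{\theta q\,2^{\theta m}}<\frac12 .
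$$
The total failure probability is less than $\sum_{s\ge1}2^{-s}=1$. $\square$

### 4.3. Construction of the Cells

Set $c=2^{-39}$. We make no attempt to optimise constants.

**Proposition 4.4:** *Let $K,d,L$ be integers with $K\ge2$, $d\ge K/c$ and $d\le L\le d^2/K$. There are a quadratic $g$, $g$-cells $B_1,\dots,B_L\subseteq\{0,1\}^d$, and a linear map $T$ on $\mathbb R^d$ such that:*

*(i) $B_1,\dots,B_d$ are pairs whose difference vectors form a basis of $\mathbb R^d$;*

*(ii) for $i>d$, $|B_i|\ge2^{cd\log K/K}$ and $T$ maps $B_i$ injectively into a Euclidean sphere;*

*(iii) the sum of any $K$ or fewer of the subspaces $T(\operatorname{dir}B_i)$ is direct.*

**Proof:** By Bertrand's postulate, choose a prime $p$ with $2^{17}K\le p^2\le2^{19}K$. Let $m$ be the largest multiple of 64 with $2mp^2\le d$, and put $\theta=2^{-12}$. Then
$$
p\ge512,\qquad m\ge2^{19},\qquad d\le4mp^2\le2^{21}mK. \tag{3}
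$$

*Step 1: A code on a sphere.* Apply Lemma 4.3 with parameter $1/2$ to obtain $m$ words of length 32 over an alphabet of size $m/64$. The size hypothesis reads $120m\le512m$.

Let $H$ be the incidence matrix whose columns are these words and whose $m/2$ rows are the position–letter pairs. Each column has 32 ones. In any nonempty set of at most $m/2816$ columns, some column has a one in a row where the others vanish. Thus
$$
\text{every nonzero vector of }\ker H\text{ has more than }\theta m\text{ nonzero entries.} \tag{4}
$$

For $t\in\{0,\dots,p\}^m$, the vector $Ht$ is nonnegative and integral, with entry sum at most $32mp$. The number of its possible values is at most
$$
\binom{32mp+m/2}{m/2}\le(200p)^{m/2}.
$$
Also, $\|t\|^2$ takes at most $2mp^2$ values. So for some $\eta,\rho$, the set
$$
\mathcal C=\{t\in\{0,\dots,p\}^m: Ht=\eta,\ \|t\|^2=\rho\}
$$
satisfies
$$
|\mathcal C|\ge\frac{(p/200)^{m/2}}{2mp^2}\ge\frac{p^{m/16}}{2mp^2}\ge p^{m/20}\ge2^{cd\log K/K}, \tag{5}
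$$
where the last three inequalities use (3).

*Step 2: Storing an integer at a point of the plane.* Label the slopes of the non-vertical lines of $\mathbb F_p^2$ by $1,\dots,p$. A *block* has $2p^2$ binary variables: $a_\ell$ for each non-vertical line $\ell$, and $b_v$ for each point $v$. Let $s_\sigma$ be the sum of the $a_\ell$ with slope $\sigma$, and set
$$
g_0=\sum_{\sigma=1}^{p-1}s_{\sigma+1}(1-s_\sigma)+(p-1)\sum_\ell a_\ell+\sum_vb_v-2\sum_\ell\sum_{v\in\ell}a_\ell b_v .
$$

For a point $u$, let $D_u$ be the cube face on which $a_\ell=0$ whenever $u\notin\ell$, and $b_v=0$ whenever $v$ is on the vertical line through $u$. Each other point $v$ lies on exactly one non-vertical line $\ell(u,v)$ through $u$, and each such line contains $p-1$ of these points. On the vertices of $D_u$ we therefore have $s_\sigma\in\{0,1\}$ and
$$
g_0=\sum_{\sigma=1}^{p-1}s_{\sigma+1}(1-s_\sigma)+\sum_v\big(a_{\ell(u,v)}-b_v\big)^2,
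$$
where $v$ ranges over the points off that vertical line.

So $g_0\ge0$ on these vertices, with one zero $\beta(u,t)$ for each $t\in\{0,\dots,p\}$. This zero selects the lines through $u$ with slopes $1,\dots,t$, together with all their points except $u$.

Define linear maps of a block by
$$
\tau_1=\sum_\sigma s_\sigma,\qquad \tau_2=\sum_\sigma(2\sigma-1)s_\sigma,\qquad R(a,b)_v=\sum_{\ell\ni v}a_\ell-b_v .
$$
At $\beta(u,t)$ their values are
$$
\tau_1=t,\qquad\tau_2=t^2,\qquad R=t\,e_u. \tag{6}
$$

*Step 3: Storing codewords.* By (3), and since $\theta m\ge128$,
$$
120L\le120d^2/K\le2^{30}m^2p^2\le\theta p^2\,2^{\theta m}.
$$
Lemma 4.3 gives words $u_1,\dots,u_L\in(\mathbb F_p^2)^m$. Its conclusion applies to all sets of at most $K$ words, because $K\le\theta p^2/22$.

Divide $2mp^2$ of the $d$ coordinates into blocks $x_{[1]},\dots,x_{[m]}$. Put $\tau(x)=(\tau_1(x_{[j]}))_{j\in[m]}$ and
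$$
g(x)=\sum_jg_0(x_{[j]})+\|H\tau(x)-\eta\|^2+\Big(\sum_j\tau_2(x_{[j]})-\rho\Big)^2 .
$$
On the vertices of the face $D_{u_{i1}}\times\dots\times D_{u_{im}}\times\{0\}$, this function is nonnegative with zero set
$$
A_i=\{(\beta(u_{i1},t_1),\dots,\beta(u_{im},t_m),0):t\in\mathcal C\}.
$$
By Lemma 4.2(a), each $A_i$ is a $g$-cell.

Let $\bar Rx=(Rx_{[1]},\dots,Rx_{[m]})$. By (6), $\bar R$ sends the point of $A_i$ indexed by $t$ to $(t_je_{u_{ij}})_j$. It thus maps $A_i$ injectively into the sphere of squared radius $\rho$.

Every vector $w_i\in\bar R(\operatorname{dir}A_i)$ has the form $(\delta_{ij}e_{u_{ij}})_j$ with $\delta_i\in\ker H$. Take nonzero such vectors for $i\in I$, where $1\le|I|\le K$. Some $i\in I$ shares at most $\theta m$ positions with the other words. By (4), $\delta_i$ is nonzero at an unshared position, so $\sum_{i\in I}w_i\ne0$. Hence any $K$ or fewer of the spaces $\bar R(\operatorname{dir}A_i)$ have a direct sum.

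*Step 4: Extracting a basis.* Start with $U=\{0\}$ and inspect $A_1,\dots,A_L$ in turn. If $\operatorname{dir}A_i\not\subseteq U$, some edge of $\operatorname{conv}A_i$ has direction outside $U$. Replace $A_i$ by the endpoints of that edge and add its direction to $U$.

This produces $\dim U$ pairs. It leaves at least $L-d$ sets unchanged, each with direction space in the final $U$. Keep $L-d$ of those sets. Complete the pairs with $d-\dim U$ cube edges $\{0,e_a\}$ whose directions span a complement $U'$ of $U$. All resulting sets are $g$-cells by Lemma 4.2, and listing the pairs first gives (i).

Let $\pi$ be the projection onto $U$ along $U'$, and set $Tx=(\bar R\pi x,\ x-\pi x)$. On each unchanged set, $T$ differs from $(\bar R,0)$ by a translation. Together with (5), this gives (ii). The added cube edges map to independent directions in the second component, so Step 3 gives (iii). $\square$

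## 5. Bilinear Functions with Identical Test Outcomes

This section proves the lower bound with explicit dependence on $r$. Put $C=512/c=2^{48}$.

**Theorem 5.1:** *Let $r\ge1$ and $k\ge2$ be integers, let $\lambda=Crk/\log k$, and assume $n\ge Cr^2\lambda^r\log k$. Suppose that an $r$-round filter never uses more than $2^{kn}$ pairwise inequivalent tests of order greater than $k$ in one round. Then, for some generic $f\in\mathcal P$, its list has at least $2^{n^2/(Cr\lambda^r)}$ candidates.*

We build a facet from choices made at levels $0,\dots,r$. The choices can be arranged so that the first $j$ rounds reveal nothing about levels $j,\dots,r$. Level $r$ is then still undetermined when the filter returns its list.

### 5.1. The Common Zero Set

Put
$$
d=\Big\lfloor\frac n{4(r+1)}\Big\rfloor\ge\frac n{16r},\qquad K_j=\lceil\lambda^j\log k\rceil\ \ (1\le j\le r),\qquad \nu_j=2^{cd/(2\lambda^j)}\ \ (0\le j\le r).
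$$
The $K_j$ increase with $j$ and satisfy
$$
k\le K_j\le2\lambda^j\log k\le\frac{2n}{Cr^2}.
$$
It follows that $d\ge K_j/c$, that $n\le d^2/K_j$, and that $2^{cd\log K_j/K_j}\ge\nu_j$. Moreover,
$$
K_j\log\nu_{j-1}\ge\tfrac12cd\lambda\log k=256\,drk>kn. \tag{7}
$$

Write a vertex as $(x^0,\dots,x^r,y)$, with $x^j\in\{0,1\}^d$ and $y\in\{0,1\}^L$, where $L=n-(r+1)d$. Partition $[L]$ into sets $E_0,\dots,E_r$ of size $d$ and a set $E_{r+1}$ of size at least $n/2$. Let $I_j=E_{j+1}\cup\dots\cup E_{r+1}$.

For each level $j$, choose a quadratic $g^j$, a linear map $T_j$, and $g^j$-cells $B_i^j$ for $i\in[L]$ as follows.

- At level $0$, take $g^0=0$ and let $T_0$ be the identity. Assign the $d$ pairs $\{0,e_a\}$ to $E_0$, and let $B_i^0=\{0,1\}^d$ for $i\in I_0$.
- At level $j\ge1$, apply Proposition 4.4 with $K=K_j$ and $|E_j\cup I_j|$ cells. Assign the pairs to $E_j$ and the large cells to $I_j$. For all other $i$, let $B_i^j=\{0\}$.

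At every level, each $B_i^j$ with $i\in I_j$ has at least $\nu_j$ points, and $T_j$ maps it injectively into a sphere.

The products $B_i^0\times\dots\times B_i^r$ are cells of $\sum_jg^j(x^j)$. By Lemma 4.2(c), some nonnegative $F\in\mathcal P$ has zero set
$$
Z=\{0\}\cup\bigcup_{i=1}^LB_i^0\times\dots\times B_i^r\times\{e_i\}.
$$

Let $\mathcal P_Z$ be the subspace of $\mathcal P$ vanishing on $Z$. Call a test *flat* if it vanishes on $\mathcal P_Z$. Applying tests entrywise to vector-valued and matrix-valued functions, define
$$
w_i^l(\gamma)=\gamma(y_i\,T_lx^l).
$$

**Lemma 5.2:** *Let $\gamma$ be flat and $1\le l\le r$. If the vectors $w_i^l(\gamma)$ are not all zero, then $K_l$ of them, with indices in $I_{l-1}$, are linearly independent. In that case $\gamma$ has order greater than $K_l$.*

**Proof:** Suppose a linear functional $\psi$ has constant value $a$ on $B_i^l$. Then $y_i(\psi(x^l)-a)\in\mathcal P_Z$. Since $\gamma(y_i)=0$, we get $\psi(\gamma(y_ix^l))=0$. Thus $\gamma(y_ix^l)\in\operatorname{dir}B_i^l$, and so $w_i^l\in T_l(\operatorname{dir}B_i^l)$. In particular, $w_i^l=0$ for $i\notin I_{l-1}$.

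The entries of $(1-\sum_iy_i)x^l$ also lie in $\mathcal P_Z$, which gives $\sum_iw_i^l=0$. By Proposition 4.4(iii), more than $K_l$ of the $w_i^l$ are nonzero, and any $K_l$ nonzero ones are independent. Let $J$ index such a set of $K_l$ vectors.

Suppose $|P(\gamma)|\le K_l$. Being constant on $P(\gamma)$ imposes at most $K_l-1$ homogeneous linear conditions. So some nonzero form $\phi=\sum_{i\in J}\alpha_iy_i$ has a constant value $a$ there.

We have $y_i^2=y_i$, and $y_iy_{i'}\in\mathcal P_Z$ for $i\ne i'$. Hence $\gamma((\phi-a)^2)=0$. Only negative weights contribute to this sum, so $\phi=a$ on $N(\gamma)$ as well. Therefore
$$
\sum_{i\in J}\alpha_iw_i^l=\gamma(\phi\,T_lx^l)=a\,\gamma(T_lx^l)=0,
$$
contradicting independence. The same argument applied to $-\gamma$ gives $|N(\gamma)|>K_l$. $\square$

### 5.2. The Functions and Their Facets

A *choice* is a tuple $\omega=(\omega^0,\dots,\omega^r)$, where $\omega^j=(\omega_i^j)_{i\in I_j}$ and $\omega_i^j\in B_i^j$. Let $\xi(\omega)$ consist of the origin and those points $(x^0,\dots,x^r,e_i)\in Z$ with $x^j=\omega_i^j$ whenever $i\in I_j$.

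Each $i\in E_{r+1}$ contributes one point to $\xi(\omega)$. Each $i\in E_j$ with $j\le r$ contributes two points, which differ only at level $j$. The total is $1+L+(r+1)d=n+1$. The differences of the pairs span all $x$-coordinates, and the $y$-parts span $\mathbb R^L$. Thus $\xi(\omega)$ is a candidate. Distinct choices give distinct candidates.

Every point of a sphere is exposed by its tangent hyperplane. For $i\in I_j$ we can therefore fix an affine function $\varphi_i^j$, depending only on $\omega_i^j$, that vanishes at $T_j\omega_i^j$ and is positive on the rest of $T_jB_i^j$. Set
$$
G_j=\sum_{i\in I_j}y_i\,\varphi_i^j(T_jx^j).
$$
For $j<r$, let $\Gamma_j$ list, in a fixed order, the entries of the matrices
$$
\Big(x^j-\sum_{i\in I_j}y_i\,\omega_i^j\Big)(T_lx^l)^{\mathsf T},\qquad j<l\le r. \tag{8}
$$
All these functions lie in $\mathcal P$. Both $G_j$ and $\Gamma_j$ depend on $\omega$ only through $\omega^j$.

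Let $\Phi_0,\Phi_1,\dots$ be the finite sequence
$$
F,\ \ \text{a fixed basis of }\mathcal P_Z,\ \ G_0,\ \Gamma_0,\ G_1,\ \Gamma_1,\ \dots,\ \Gamma_{r-1},\ G_r,\ \ \text{all quadratic monomials}, \tag{9}
$$
where the monomials are in all $n$ variables and in a fixed order. Define
$$
f_\omega=\sum_s\varepsilon^s\Phi_s .
$$

**Lemma 5.3:** *For all sufficiently small $\varepsilon>0$, every $f_\omega$ is generic and has $\xi(\omega)$ as a facet.*

**Proof:** By Lemma 3.1(b), $\gamma(f_\omega)$ is a nonzero polynomial in $\varepsilon$ for every circuit $\gamma$. There are finitely many choices and, up to scaling, finitely many circuits. This gives genericity.

Each $G_j$ is nonnegative on $Z$. Put $Z_{-1}=Z$ and $Z_j=\{v\in Z_{j-1}:G_j(v)=0\}$. Then $Z_r=\xi(\omega)$.

The matrices (8) vanish on $Z_j$. Indeed, their first factor is zero at the origin and at points with $y=e_i$, $i\in I_j$. At the remaining points of $Z_j$, we have $x^l=0$ for all $l>j$.

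Let $G_r=\Phi_t$. It follows that $\Phi_0,\dots,\Phi_t$ vanish on $\xi(\omega)$. At every other vertex, one of them is nonzero and the first such value is positive: it comes from $F$ outside $Z$, and from $G_j$ on $Z_{j-1}\setminus Z_j$.

So $\sum_{s\le t}\varepsilon^s\Phi_s$ is zero on $\xi(\omega)$ and at least a positive constant times $\varepsilon^t$ elsewhere. The remaining terms of $f_\omega$, and their affine interpolant on $\xi(\omega)$, are $O(\varepsilon^{t+1})$ on $X$. Hence $\xi(\omega)$ is a facet. $\square$

### 5.3. Proof of Theorem 5.1

Over all inputs, the filter can use only finitely many tests. Fix $\varepsilon$ so small that Lemma 5.3 holds and that, for each of these tests and each $\omega$, the outcome is the sign of the first nonzero $\gamma(\Phi_s)$. If there is none, the outcome is zero.

We fix $\omega^0,\dots,\omega^{r-1}$ successively so that, for $j=0,\dots,r$:

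> $(*_j)$ The outcomes of rounds $1,\dots,j$ are the same for all choices $\omega$ extending $\omega^0,\dots,\omega^{j-1}$.

Statement $(*_0)$ is vacuous. Assume $(*_{j-1})$. Then the set of tests selected for round $j$ is already determined.

Call a test in this set *dangerous* if it is flat and $w_i^l(\gamma)\ne0$ for some $i$ and some $l\ge j$. This property does not depend on $\omega$. By Lemma 5.2, dangerous tests have order greater than $k$. They therefore fall into at most $2^{kn}$ equivalence classes.

Choose the points $\omega_i^{j-1}$ independently and uniformly from their cells. Let $\gamma$ be dangerous, with witnessing level $l$. If $\gamma$ vanishes on every member of $\Gamma_{j-1}$, then
$$
\sum_{i\in I_{j-1}}\omega_i^{j-1}\,w_i^l(\gamma)^{\mathsf T}=\gamma\big(x^{j-1}(T_lx^l)^{\mathsf T}\big). \tag{10}
$$
The right side does not depend on $\omega$. By Lemma 5.2, at least $K_j$ of the vectors $w_i^l(\gamma)$ on the left are independent. Once all other points are fixed, (10) has at most one solution for the corresponding $K_j$ points. By (7), its probability is at most
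$$
\nu_{j-1}^{-K_j}<2^{-kn}.
$$
Equivalent tests give the same event. By the union bound, we can fix $\omega^{j-1}$ so that every dangerous test is nonzero on some member of $\Gamma_{j-1}$.

Now consider any test $\gamma$ of round $j$.

*Case 1: $\gamma$ is nonzero on a member of (9) up to and including $\Gamma_{j-1}$.* These members depend only on $\omega^0,\dots,\omega^{j-1}$, so the outcome is determined.

*Case 2: $\gamma$ vanishes on all those members.* Then $\gamma$ is flat and not dangerous, so $w_i^l(\gamma)=0$ for all $i$ and all $l\ge j$. For $l\ge j$, the function $G_l$ is a linear combination of the $y_i$ and the entries of the $y_iT_lx^l$. Hence $\gamma(G_l)=0$. The part of a member of $\Gamma_l$ that depends on $\omega$ is a combination of entries of $y_iT_{l'}x^{l'}$ with $l'>l$, so $\gamma$ annihilates that part too. The final monomials are fixed. Thus no value $\gamma(\Phi_s)$ depends on $\omega^j,\dots,\omega^r$.

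This proves $(*_j)$.

By $(*_r)$, the filter returns the same list for every $\omega^r$. By Lemma 5.3, that list contains all the corresponding candidates $\xi(\omega)$. Their number is at least
$$
\nu_r^{\,n/2}=2^{cdn/(4\lambda^r)}\ge2^{n^2/(Cr\lambda^r)}. \qquad\square
$$

## 6. Comparison of the Filter Classes

**Proof of Theorem 1.4:** *Lower bound.* Lemma 3.1(c) forces a list of length at least $n!\ge n^{n/2}$, which gives the second term of (1). If the size condition of Theorem 5.1 holds, that theorem gives the first term. If it fails, then
$$
n^2(\log k/k)^r=(Cr)^r\,n^2/\lambda^r=O(n\log k),
$$
and the second term suffices.

*Upper bound.* If $k$ is bounded in terms of $r$, return all candidates; there are at most $2^{n(n+1)}$. Otherwise apply Theorem 3.3 with
$$
b_1=\lfloor k/4\rfloor,\qquad b_2=\dots=b_r=\lfloor k/(4r\log k)\rfloor .
$$
Since $\kappa_j+1\le k^r$, each round uses at most $2^{(n+1)k/2}\le2^{kn}$ tests. Also $\kappa_r=\Theta(k^r/(\log k)^{r-1})$. The logarithm of the list length is $O(n^2\log k/\kappa_r+n\log k)$, as required. $\square$

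**Corollary 6.1:** *Let $2\le k\le n$. A filter using only tests of order at most $k$ has worst-case list length $2^{\Omega(n^2\log k/k)}$, whatever its number of tests and rounds. In particular, the diagonal and corner tests of [14] leave $2^{\Theta(n^2)}$ candidates for some generic bilinear function.*

**Proof:** Place every test that the filter could ever use in a single round, and apply Theorem 1.4 with these tests free. $\square$

**Corollary 6.2:** *For fixed $r$, the least cost of an $r$-round filter is*
$$
2^{\Theta\left(n^{1+1/(r+1)}(\log n)^{r/(r+1)}\right)}.
$$

**Proof:** Take $k=\lceil(n(\log n)^r)^{1/(r+1)}\rceil$. For large $n$, the right side of (1) is $\Theta(kn)$. Some filter therefore has cost $2^{O(kn)}$. Every filter either uses more than $2^{kn}$ tests in some round or has worst-case list length $2^{\Omega(kn)}$. $\square$

**Corollary 6.3:** *There is a filter with $\lceil\log(n+1)\rceil$ rounds and cost $(n!)^{O(1)}$. For fixed $a\ge1$ and sufficiently large $n$, every filter of cost at most $(n!)^a$ has more than $\log n/(3\log\log n)$ rounds.*

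**Proof:** Take every $b_j=2$ in Theorem 3.3. Each round then uses at most $(2n+2)^{4(n+1)}$ tests, and the list has at most $(2n+2)^{n+1}$ members.

Conversely, suppose $r\le\log n/(3\log\log n)$ and put $k=\lceil a\log n\rceil$. A filter of cost at most $(n!)^a$ uses at most $2^{kn}$ tests. For large $n$ we have $\lambda\le(\log n)^2$, so $\lambda^r\le n^{2/3}$ and Theorem 5.1 applies. It gives a list of length at least $2^{n^{4/3}/(C\log n)}>(n!)^a$, a contradiction. $\square$

Table 1 collects these results.

**Table 1.** Worst-case cost on generic bilinear functions in $n$ variables

| Filter | Logarithm of the cost |
|---|---|
| No tests | $\Theta(n^2)$ |
| Diagonal and corner tests [14] | $\Theta(n^2)$ |
| Best fixed catalogue | $\Theta(n^{3/2}(\log n)^{1/2})$ |
| Best with two rounds | $\Theta(n^{4/3}(\log n)^{2/3})$ |
| Best with $r$ rounds, $r$ fixed | $\Theta(n^{1+1/(r+1)}(\log n)^{r/(r+1)})$ |
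| Best with $\lceil\log(n+1)\rceil$ rounds | $\Theta(n\log n)$ |

## 7. Conclusion

Enlarging the dominance catalogue of GloMIQO 2 can lower the worst-case cost exponent from order $n^2$ to order $n^{3/2}\sqrt{\log n}$, and no fixed catalogue does better. This remains true when equivalent tests are merged and every logical consequence of the outcomes is used. The exponent $n\log n$ suggested by the facet count is attainable, but only with an unbounded number of adaptive rounds.

The constants in the lower bound are large, and the hard functions have coefficients of widely differing magnitudes. The results therefore do not conflict with the speed-ups reported in [14] for dimensions up to seven. We leave open the corresponding bounds for coefficients in $\{0,\pm1\}$, and the factor $\log\log n$ between the two round bounds in Corollary 6.3.
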